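# Optimal Spatial Spectrum Reuse Uses at Most (Δ+ω)/2 + o(Δ) Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many channels a throughput-optimal allocation occupies when secondary users (SUs) that do not interfere may share a channel. The channels have distinct idle probabilities, common to all SUs. Fix ε > 0 and let Δ be sufficiently large. We prove that on every interference graph with maximum degree Δ and clique number ω, every optimal allocation uses only the k = ⌈(Δ+ω)/2 + εΔ⌉ best channels. The leading term is tight, even on graphs with chromatic number ω. This proves the asymptotic form of a conjecture of Hajiabolhassan, Mehrabadi and Tusserkani on minimum sum colorings. The proof is constructive. When at least k channels exist, a centralized randomized procedure, polynomial for fixed ε, places all SUs on the k best channels without reducing the number of SUs on any of them. It does not need the values of the idle probabilities. We deduce that with more than k channels every consistent learning policy has at least logarithmic regret, whereas some networks with ⌊(Δ+ω+1)/2⌋ channels admit bounded regret.**

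***Index Terms*—Cognitive radio, spectrum reuse, minimum sum coloring, multi-armed bandit.**

## I. Introduction

In opportunistic spectrum access, secondary users (SUs) transmit on channels that primary users leave idle. Multi-armed bandit policies for learning the idle probabilities were developed in [2], [3] for networks in which all SUs interfere. Spatial reuse, in which distant SUs share a channel, was treated as a game in [4]. Zhang, Tay, Li, Esseghir and Gaïti [1] combined the two. In their policies each SU receives a *channel access rank* $j$ and learns to use the $j$-th best channel.

The number of ranks is a basic parameter of such a system. It determines how many channels must be identified, how poor a channel an SU may receive, and which channels go unobserved during optimal operation. If all SUs interfere, it is the number of SUs. The distributed policies of [1] take it to be the chromatic number $\chi$ of the interference graph. However, an optimal allocation can need many more. It may pay to push one SU onto a poor channel so that many others can share a good one, and this happens even on trees.

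In graph theory, the number of colors needed by a coloring of least cost is called the *strength*, or the cost-chromatic number [5], [6]. Let $\Delta$ be the maximum degree. For trees, the extremal value is $\lceil\Delta/2\rceil+1$ [6], [7]. For the costs $1,2,3,\ldots$, Hajiabolhassan, Mehrabadi and Tusserkani [8] proved the bound $\lceil(\Delta+\mathrm{col})/2\rceil$, where the coloring number col can be as large as $\Delta+1$. They conjectured that col can be replaced by $\chi$. Kosowski [9] proved this for bipartite graphs. Even for $\chi=3$, we know of no earlier bound of the form $c\Delta$ with $c<1$.

A related conjecture of Reed [10] states that $\chi\le\lceil(\Delta+\omega+1)/2\rceil$, where $\omega$ is the clique number. The best published general bound known to us is $\lceil0.881(\Delta+1)+0.119\omega\rceil$ for large $\Delta$ [11]. Bounds on $\chi$ do not answer our question, because a coloring with few colors may have low throughput. We must reduce the number of channels while keeping the number of SUs on each good channel.

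Our main contributions are the following. In all of them, $\varepsilon>0$ is fixed, $\Delta$ is sufficiently large, and $k=\lceil(\Delta+\omega)/2+\varepsilon\Delta\rceil$.

1) We show that if every SU may use $k$ channels, then any unserved SU can be admitted without dropping another SU and without lowering the load of any channel (Theorem 1).

2) We deduce that every optimal allocation uses only the $k$ best channels (Theorem 2). The leading term is tight (Proposition 2). Since $\omega\le\chi$, the conjecture of [8] holds up to $o(\Delta)$, for all strictly increasing costs.

3) We give a centralized procedure, running in expected polynomial time for fixed $\varepsilon$, that compresses any rank assignment to $k$ ranks. It does not lower the throughput for any values of the idle probabilities.

4) We show that $(\Delta+\omega)/2+o(\Delta)$ is the number of channels beyond which consistent policies must have logarithmic regret on every network (Theorem 3).

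Theorem 1 also gives the asymptotic form of Rabern's conjecture on colorings with bounded class sizes [12], which contains Reed's conjecture. We do not prove any of these conjectures in exact form.

The closest earlier technique is Rabern's passing of colors along "lonely" edges [12], which preserves class sizes. His lemma concerns paths that repeat no color, whereas our paths are arbitrarily long. Recoloring was also used by Kostochka [13] to reach $\Delta/2+2$ colors on graphs of large girth. We borrow the minimal subgraph method of Mader [14], and the use of the local lemma over connected sets from Bilu and Linial [15].

Section II gives the model. Section III presents the results on allocations, and Section IV those on regret. Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The $M$ SUs are the vertices of a graph $G=(V,E)$, whose edges join SUs that interfere. Let $\Gamma(x)$ be the set of neighbors of $x$. There are $N$ channels. In each slot, channel $j$ is idle with probability $\mu_j$, independently over channels and slots, and all SUs see the same channel states. We label the channels so that $1>\mu_1>\cdots>\mu_N>0$. This order is unknown to a learning policy.

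In each slot an SU senses at most one channel and transmits if it is idle. It succeeds if no neighbor chose the same channel. This is the reward model of [1].

An *allocation* $\pi$ assigns one channel to each SU in a subset of $V$, with adjacent SUs receiving different channels. These SUs are *served*. The *load* $\ell_j(\pi)$ is the number of SUs on channel $j$. An allocation is *optimal* if it solves

$$\text{(P0)}\qquad W^*=\max_\pi W(\pi),\qquad W(\pi)=\sum_{j=1}^N\mu_j\,\ell_j(\pi).$$

The regret $R(n)$ of a policy is $nW^*$ minus its expected number of successes in $n$ slots. A policy is *consistent* if $R(n)=o(n^a)$ for every $a>0$ and every vector of distinct idle probabilities in $(0,1)$. Logarithms are natural.

*Assumption 1:* The constant $\varepsilon\in(0,1)$ is fixed. The graph $G$ has maximum degree at most $\Delta$ and clique number at most $\omega$. The integer $k$ satisfies

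$$k\ge\frac{\Delta+\omega}{2}+\varepsilon\Delta,$$

and $\Delta\ge\Delta_0(\varepsilon)$ for a sufficiently large constant $\Delta_0(\varepsilon)$.

No relation between $M$ and $\Delta$ is assumed.

## III. Channel Access Rank Compression

### A. Admitting one SU

Give each SU $x$ a list $L(x)$ of $k$ channels. Let $\pi$ be an allocation, not necessarily from these lists, and let $v$ be unserved. An *augmentation of $\pi$ at $v$* is an allocation $\pi'$ with three properties:

- It serves exactly $v$ and the SUs served by $\pi$.
- Every SU that receives a new channel receives one from its list.
- One load increases by one, and all other loads are unchanged.

If $x$ has exactly one neighbor $y$ on some channel, then $x$ can take that channel once $y$ leaves it. Such handovers preserve loads, and they give a first bound. Let $\chi_\ell(G)$ be the least integer such that $G$ can be properly colored from any lists of that size.

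*Proposition 1:* For any graph of maximum degree $\Delta$, an augmentation at $v$ exists if $k\ge\lfloor\Delta/2\rfloor+\chi_\ell(G)$.

*Proof:* At least $\chi_\ell(G)$ channels of $L(x)$ are held by at most one neighbor of $x$. Choose a proper coloring $\varphi$ from these shorter lists, and let $x_0=v$. If a neighbor of $x_i$ outside $\{x_0,\ldots,x_i\}$ holds $\varphi(x_i)$, call it $x_{i+1}$. Otherwise stop. Now move each $x_i$ to $\varphi(x_i)$. Any neighbor that held this channel is itself moved, so the result is an allocation. Each released channel is taken by the preceding SU, and the last SU adds one unit of load. ∎

Our main result replaces $\chi_\ell(G)$ by $\omega/2+o(\Delta)$.

*Theorem 1:* Under Assumption 1, for all lists of size $k$, every allocation has an augmentation at every unserved SU. For fixed $\varepsilon$, a randomized algorithm finds one with an expected number of arithmetic operations (square roots included) that is polynomial in $M$ and $k$.

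The proof is in Appendices A–D. Its idea is as follows. An SU with few free channels has more than $\omega$ possible handovers. Counting then suggests that two nonadjacent SUs can take over the channel of one SU $z$. If one chain of handovers starts at $v$, another starts at $z$, and they end at these two SUs, we obtain an augmentation.

The difficulty is that the chains may be very long, and SUs on them may interfere. We therefore route them inside a sparse random set. Sampling can destroy all the nonadjacent pairs that we need, so a bounded number of final steps are taken in the full graph.

### B. The number of ranks

**Algorithm 1** Rank compression

1. **Input:** $G$, $k$ and an allocation $\pi$.
2. Make every SU on a channel $j>k$ unserved.
3. **while** some SU $v$ is unserved **do** augment at $v$, with all lists equal to $\{1,\ldots,k\}$.
4. **Output** the resulting allocation $\pi'$.

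*Theorem 2:* Suppose that Assumption 1 holds and $N\ge k$. Algorithm 1 serves every SU on channels $1,\ldots,k$, and

$$\ell_j(\pi')\ge\ell_j(\pi)\quad\text{for all } j\le k.$$

Moreover, $W(\pi')\ge W(\pi)$ for all $\mu_1>\cdots>\mu_N>0$. The inequality is strict if $\pi$ leaves an SU unserved or uses a channel $j>k$. Hence every optimal allocation serves all SUs and uses only the $k$ best channels.

*Proof:* Augmentations never lower a load. Each SU that is unserved after line 2 contributed less than $\mu_k$ to $W(\pi)$, and its augmentation adds at least $\mu_k$. ∎

Algorithm 1 works with ranks only. It can therefore be applied before any channel is sensed, for example to the output of the greedy coloring stage in [1], which may use $\Delta+1$ ranks. It does not solve (P0).

For the next result, let $\chi_r(G)$ be the least number of colors in a proper coloring whose classes have at most $r$ vertices. This models a limit on the number of SUs per channel. Let $M_r(G)$ be the largest number of classes of size exactly $r$ in such a coloring with $\chi_r(G)$ colors. Rabern [12] conjectured that $\chi_r-M_r\le\lceil(\Delta+\omega+1)/2\rceil$.

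*Corollary 1:* Under Assumption 1:

(i) For any strictly increasing color costs, every minimum cost coloring of $G$ uses at most $k$ colors.

(ii) $\chi_r(G)-M_r(G)\le k$ for every $r$.

(iii) $\chi(G)\le\chi_\ell(G)\le k$.

*Proof:* For (i), Algorithm 1 strictly lowers the cost of any coloring that uses a color beyond $k$. For (iii), augment repeatedly from the empty allocation.

For (ii), take a coloring that attains $\chi_r$ and $M_r$, and suppose that $k+1$ of its classes have fewer than $r$ vertices. Remove the vertices of one such class one at a time, augmenting after each removal with the other $k$ classes as the common list. Eventually the class is empty, or one of the others reaches size $r$. Either outcome contradicts the choice of coloring. ∎

### C. Tightness

The next construction follows the forcing trees used for sum colorings [5]–[8].

*Proposition 2:* Let $2\le\omega\le\Delta+1$, $s=\lfloor(\Delta+\omega+1)/2\rfloor$, $N\ge s$ and $\mu_j=4^{-j}$. There is a graph with maximum degree at most $\Delta$, and with clique number and chromatic number $\omega$, on which every optimal allocation uses all of the channels $1,\ldots,s$.

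*Proof:* See Appendix E. ∎

Thus the largest number of channels in an optimal allocation is $(\Delta+\omega)/2+o(\Delta)$, uniformly in $\omega$. The same holds with $\chi$ in place of $\omega$.

## IV. Regret Bounds

An $\Omega(\log n)$ lower bound on regret is stated in [1, Prop. 1] with no condition on $N$. With spatial reuse a condition is needed, since an optimal allocation may observe every channel at no cost. Theorem 2 supplies an asymptotically sharp one.

*Theorem 3:*

(i) Under Assumption 1, if $N>k$, then every consistent policy, centralized or distributed, has $\liminf_n R(n)/\log n>0$ for all $\mu$.

(ii) For every $G$ and $N$, there is a consistent centralized policy whose regret is bounded whenever all optimal allocations use all $N$ channels. This applies to the network of Proposition 2 with $N=\lfloor(\Delta+\omega+1)/2\rfloor$.

*Proof:* See Appendix F. ∎

## V. Conclusion

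For large $\Delta$, optimal spatial reuse occupies at most $(\Delta+\omega)/2+o(\Delta)$ channels, and the leading term cannot be lowered. Any rank assignment can be brought within this bound with no loss of throughput. Our procedure is centralized, and its handover chains may cross the whole network. Two open questions are whether they can be made local at a small cost in throughput, and whether the error term can be bounded by a function of $\chi$ alone.

## Appendix A: Proof of Theorem 1

If $k>\Delta$, some channel of $L(v)$ is held by no neighbor of $v$, and we are done. So assume $k\le\Delta$. Delete all unserved SUs other than $v$. Fix an integer $T$ with

$$(1+\varepsilon)^T>32/\varepsilon, \tag{1}$$

and put

$$d=\lceil\omega+\varepsilon\Delta\rceil,\qquad p=\Delta^{-4/5},\qquad p_0=\frac{p}{\log^2\Delta},\qquad t=\lceil\log\Delta\rceil,$$

$$b=3p\Delta,\qquad b_0=2p_0\Delta,\qquad \delta_0=p_0d/2 .$$

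Then $\varepsilon\Delta\le d\le\Delta$, $d/\omega\ge1+\varepsilon$ and $\delta_0\ge\varepsilon b_0/4$. Asymptotic notation refers to $\Delta\to\infty$, with constants depending only on $\varepsilon$.

### 1) The handover digraph

A channel of $L(x)$ is *free* at $x$ if no neighbor of $x$ holds it. Call $x$ a *sink* if it has at least $b+T+2$ free channels.

If $x$ is not a sink, the number of channels in $L(x)$ held by exactly one neighbor is at least $2(k-b-T-2)-\Delta\ge d$. Choose $d$ of these channels, and draw an arc $x\to y$ to the neighbor $y$ that holds each. Sinks have no outgoing arcs. The out-neighbors of a vertex hold distinct channels, and no arc enters $v$.

Two arcs $x\to y$ and $x'\to y'$ *clash* if $x,x'$ are adjacent in $G$ and $\pi(y)=\pi(y')$.

*Lemma 1:* An augmentation exists in each of the following cases.

(a) There are a set $U\ni v$ and pairwise non-clashing arcs $x\to f(x)$, $x\in U$, with $f(U)=U\setminus\{v\}$.

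(b) A directed path with no clashing arcs leads from $v$ to a sink and contains at most $b+T+1$ neighbors of that sink.

*Proof:* In (a), move each $x\in U$ to $\pi(f(x))$. The only neighbor of $x$ that held this channel is in $U$, so there is no conflict with an SU outside $U$. There is none inside $U$, since the arcs do not clash. Exactly one vertex has two preimages under $f$, so the loads change as required.

In (b), each vertex but the last takes its successor's channel. The sink takes a free channel that none of its neighbors on the path takes. ∎

### 2) Two auxiliary lemmas

Given $S_0,S_1\subseteq V$, let $S=S_0\cup S_1\cup\{v\}$. An arc $x\to y$ is *dirty* if it clashes with an arc $x'\to y'$ such that $x',y'\in S$ and $y'\ne y$. Otherwise it is *clean*.

For $K\subseteq S_0$, let $\mathcal L(K)$ be the set of walks

$$x\to y_1\to\cdots\to y_T\to z,\qquad x\in K,\quad z\in S_0\setminus K,$$

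with $y_1,\ldots,y_T$ distinct. Let $X(K)$ be the number of these walks with all $y_i\in S_1$.

*Lemma 2:* The sets $S_0,S_1$ can be chosen so that:

(S1) Every vertex has at most $b_0$ neighbors in $S_0$ and at most $b$ neighbors in $S$.

(S2) Every non-sink has at least $\delta_0$ out-neighbors in $S_0$ and at least $pd/2$ in $S_1$.

(S3) Every vertex has at most $t$ dirty arcs into $S$.

(S4) For every $K\subseteq S_0$,
$$X(K)\ge\tfrac12p^T\big(|\mathcal L(K)|-\tfrac14|K|d^T\delta_0\big).$$

*Lemma 3:* Fix $C\ge1$ and let $b$ be sufficiently large. Let $F$ be a finite digraph, without loops or parallel arcs, in which every vertex is reachable from $v$. Suppose that all out-degrees lie in $[b/C,b]$ and all in-degrees are at most $b$. Then there is a nonempty set $Z\subseteq V(F)\setminus\{v\}$ such that:

(Z1) At most $6b^{0.9}|Z|$ arcs leave $Z$.

(Z2) For all $z\in Z$ and distinct $x,x'\in Z$, there are two vertex-disjoint directed paths from $\{v,z\}$ to $\{x,x'\}$. A path may be a single vertex.

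These lemmas are proved in Appendices B and C. Fix $S_0,S_1$ as in Lemma 2. Let $F$ consist of the vertices and arcs reachable from $v$ along clean arcs inside $S$.

A *route* is a path $x\to y_1\to\cdots\to y_j$ of clean arcs, where $0\le j\le T$, $x\in V(F)$, and $y_1,\ldots,y_j$ lie outside $S$ and hold distinct channels. A path in $F$ from $v$ to $x$, followed by a route from $x$, has no clashing arcs. By (S1) it contains at most $b+T$ neighbors of its last vertex. By Lemma 1(b), we may thus assume that no route ends at a sink.

In particular $F$ has no sinks. By (S2) and (S3), its out-degrees are at least $pd/2-t\ge\varepsilon b/9$. By (S1), its in-degrees and out-degrees are at most $b$. Take $Z$ from Lemma 3 with $C=9/\varepsilon$, and put $K=Z\cap S_0$.

### 3) Many walks return to $K$

By (Z1) and (S3), at most $7b^{0.9}|Z|$ arcs, clean or dirty, go from $Z$ to $S\setminus Z$. Counting arcs from $Z$ to $S_0$ gives

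$$\delta_0|Z|\le b|K|+7b^{0.9}|Z|.$$

Since $\delta_0=\Theta(b/\log^2\Delta)$, it follows that $|Z|\le2b|K|/\delta_0$. In particular $K$ is nonempty.

A walk counted by $X(K)$ lies in $S$, starts in $Z$ and ends outside $Z$. Choosing first an arc at which it leaves $Z$, we obtain

$$X(K)\le7(T+1)\,b^{T+0.9}|Z|=o\big(|K|(pd)^T\delta_0\big).$$

Now (S4) gives

$$|\mathcal L(K)|\le\big(\tfrac14+o(1)\big)|K|d^T\delta_0. \tag{2}$$

A *bridge* is a route $y_0\to\cdots\to y_T$ with $y_0\in K$, followed by a clean arc to a vertex of $S_0$ whose channel differs from those of $y_1,\ldots,y_T$.

By (S1), each vertex has at most $b^2$ dirty outgoing arcs. Since no route ends at a sink, the number of bridges from each $y_0\in K$ is at least

$$(d-b^2-b-T)^T(\delta_0-t-T)=(1-o(1))\,d^T\delta_0.$$

A bridge that ends outside $K$ belongs to $\mathcal L(K)$. By (2), some $z\in K$ is therefore the end of at least $d^T\delta_0/2$ bridges. Fix this $z$. All bridges below end at $z$.

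### 4) Compatible bridges give an augmentation

Call bridges $(y_0,\ldots,y_T,z)$ and $(y'_0,\ldots,y'_T,z)$ *compatible* if, for some $0\le j\le T$:

(C1) $y_0\ne y_0'$.

(C2) $\pi(y_i)=\pi(y'_i)$ for $j<i\le T$.

(C3) The sets $\{\pi(y_i):1\le i\le j\}$ and $\{\pi(y'_i):1\le i\le j\}$ are disjoint.

(C4) $y_j$ and $y_j'$ are not adjacent in $G$.

Suppose that such a pair exists, and write $y_{T+1}=y'_{T+1}=z$. For $i,i'\ge1$, we have $\pi(y_i)=\pi(y'_{i'})$ only if $i=i'>j$. Once the two bridges meet at such an index, they coincide from there on, because an out-neighbor is determined by its channel.

By (Z2), there are disjoint paths $Q,Q'$ in $F$ from $\{v,z\}$ to $\{y_0,y_0'\}$. Let $U$ be the set of vertices on these paths and on the two bridges. Each $x\in U$ has a unique successor $f(x)$, and $f(U)=U\setminus\{v\}$. We check that these arcs do not clash.

- Two arcs of $Q\cup Q'$ are clean, lie in $S$ and have distinct heads. They do not clash.
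- A bridge arc is clean, and its head is outside $S$ or equals $z$. Neither kind of vertex is the head of an arc of $Q\cup Q'$, so the bridge arc clashes with no such arc.
- Two distinct bridge arcs whose heads hold the same channel are $y_{i-1}\to y_i$ and $y'_{i-1}\to y'_i$ for some $i>j$. If $i-1=j$, their tails are nonadjacent by (C4). Otherwise the tails hold the same channel and are again nonadjacent.

Lemma 1(a) now gives an augmentation.

### 5) Compatible bridges exist

Suppose that no two bridges are compatible. For $1\le j\le T$, call $(y_j,\ldots,y_T)$ the *$j$-suffix* of a bridge. Put $\eta=\varepsilon^{T+1}/(16T)$.

While some $j$-suffix belongs to at least one but fewer than $\eta b_0\Delta^{j-1}$ remaining bridges, delete those bridges. There are at most $\Delta^{T-j+1}$ possible $j$-suffixes. Hence at most $T\eta b_0\Delta^T\le d^T\delta_0/4$ bridges are deleted, and at least $d^T\delta_0/4$ remain. We consider only remaining bridges from now on.

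*Claim.* Fix $0\le j\le T$ and prescribe the channels at positions $j+1,\ldots,T$. If $j=0$, at most $2b_0$ bridges have these channels. If $j\ge1$, the bridges with these channels show at most $\omega$ different channels at position $j$.

For $j=0$, such a bridge is determined by its start. Distinct starts must be adjacent, or the bridges would be compatible. The starts lie in $S_0$, so there are at most $b_0+1\le 2b_0$ of them by (S1).

Let $j\ge1$, and assume the claim for smaller indices. Suppose that $\omega+1$ channels occur at position $j$. As $G$ has no clique of size $\omega+1$, two of the bridges have nonadjacent vertices $y_j,y_j'$ that hold different channels. Let $\mathcal B$ and $\mathcal B'$ be the families of bridges that have their respective $j$-suffixes. Each family has at least $\eta b_0\Delta^{j-1}$ members.

In either family, at most $d^{j-1}\le\Delta^{j-1}$ members have a prescribed start. At most $2b_0\omega^{j-2}$ members have a prescribed channel at a prescribed position in $\{1,\ldots,j-1\}$. The latter bound follows by choosing the other channels from right to left and applying the induction hypothesis.

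Choose a bridge in $\mathcal B$ that avoids $\pi(y_j')$ at positions $1,\ldots,j-1$. Then choose a bridge in $\mathcal B'$ with a different start, whose channels at positions $1,\ldots,j-1$ avoid those of the first bridge at positions $1,\ldots,j$. Each choice excludes at most

$$2T^2b_0\Delta^{j-2}+\Delta^{j-1}<\eta b_0\Delta^{j-1}$$

members, so both choices are possible. The two bridges are compatible. This contradiction proves the claim.

By the claim, at most $2b_0\omega^T$ bridges remain. Therefore

$$(1+\varepsilon)^T\le(d/\omega)^T\le8b_0/\delta_0\le32/\varepsilon,$$

contrary to (1). An augmentation thus exists. The running time is treated in Appendix D. ∎

## Appendix B: Proof of Lemma 2

We use two standard results.

*Local lemma* [16]. Let finitely many events be determined by independent variables. Suppose that weights $w(B)\in(0,1)$ satisfy $\mathbb P(B)\le w(B)\prod_{B'}(1-w(B'))$, where $B'$ ranges over the other events that share a variable with $B$. Then some outcome avoids all the events. Moreover, a process that repeatedly resamples the variables of any event that currently holds makes at most $\sum_Bw(B)/(1-w(B))$ resamplings in expectation.

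*Janson's inequality* [17, Th. 2.14]. Let $X$ count the members of a family of sets, repetitions allowed, that lie in a binomial random subset. Let $D$ be the sum, over ordered intersecting pairs including the diagonal, of the probability that both lie in it. Then $\mathbb P(X\le\mathbb EX/2)\le\exp(-(\mathbb EX)^2/(8D))$.

Put each vertex in $S_0$ with probability $p_0$ and in $S_1$ with probability $p$, all independently. Below, $c>0$ is a sufficiently small constant depending on $\varepsilon$.

By Chernoff's bound, (S1) or (S2) fails at a given vertex with probability at most $\exp(-c\log^2\Delta)$.

For (S3), consider the event that $x$ has at most $b$ neighbors in $S$ but more than $t$ dirty arcs into $S$. Condition on the samples in $\Gamma(x)$. Suppose that $x\to y$, with $y\in S$, is dirty because of $x'\to y'$. Then $y'$ is determined by the pair $x',y\in S\cap\Gamma(x)$, so there are at most $b^2$ candidates for $y'$. Also $y'\notin\Gamma(x)$, since $y$ is the only neighbor of $x$ on its channel. Different $y$ require different $y'$. Each candidate lies in $S$ independently with probability at most $2p$. The event therefore has probability at most

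$$(2pb^2)^t=(18\Delta^{-2/5})^t\le\exp(-c\log^2\Delta).$$

For (S4), call a set *linked* if it is connected in the graph joining vertices at distance at most $T+1$ in $G$. For a linked set $K$, let $B_K$ be the event that all of the following hold:

- $K\subseteq S_0$;
- every vertex within distance $T$ of $K$ has at most $b_0$ neighbors in $S_0$;
- the inequality in (S4) fails for $K$.

Condition on a value of $S_0$ for which $B_K$ is possible. Then

$$m:=\mathbb EX(K)=p^T|\mathcal L(K)|\ge\tfrac14|K|(pd)^T\delta_0,$$

and $B_K$ implies $X(K)<m/2$.

Fix a walk $P\in\mathcal L(K)$. To specify a walk $P'$ that shares an internal vertex with $P$, first choose the nonempty set $J$ of its internal positions occupied by internal vertices of $P$. There are at most $T^{|J|}$ choices for these vertices. Working outward from them, there are at most $\Delta$ choices for each other internal vertex, and at most $b_0$ for each end. Given that the internal vertices of $P$ lie in $S_1$, those of $P'$ do so with probability $p^{T-|J|}$. Hence

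$$D\le m\,(2T)^T(p\Delta)^{T-1}b_0^2 .$$

Janson's inequality gives

$$\mathbb P(B_K)\le\exp(-c|K|p/p_0)=\exp(-c|K|\log^2\Delta).$$

Each bad event is thus associated with a linked set of some size $s$, with $s=1$ for (S1)–(S3). It has probability at most $\exp(-cs\log^2\Delta)$ and depends only on vertices within distance $T+2$ of that set. Give it weight $\exp(-\tfrac c2s\log^2\Delta)$.

A vertex lies in at most $(e\Delta^{T+2})^s$ linked sets of size $s$. For large $\Delta$, the events that depend on any one vertex therefore have total weight at most $\Delta^{-T-4}$. An event of size $s$ depends on at most $s\Delta^{T+3}$ vertices, so its product in the local lemma is at least $e^{-s}$. The condition of the local lemma follows.

An outcome that avoids all the events satisfies (S1)–(S3), and satisfies (S4) for linked sets. Finally, split an arbitrary $K\subseteq S_0$ into its linked components. A walk of length $T+1$ from one component cannot end in another. Both sides of (S4) are therefore additive over the components, and (S4) holds for $K$. ∎

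## Appendix C: Proof of Lemma 3

Put $\delta=b/C$ and $a=b^{1.1}$. Let $e(X,u)$ be the number of arcs from a set $X$ to a vertex $u$, and define

$$\operatorname{cost}(X)=\sum_{u\notin X}\sqrt{e(X,u)}.$$

Call $X$ *large* if $|X|>b^{0.3}$. If $X$ is large and $|X|\le\delta/2$, then at least $\delta|X|/2$ arcs leave $X$, with at most $|X|$ going to any one vertex. Hence $\operatorname{cost}(X)\ge\delta\sqrt{|X|}/2>a$.

The set $V(F)$ is large and has cost zero. Let $A$ be a minimal large set of cost at most $a$. Then $|A|>\delta/2$, and

$$\text{every large proper subset of }A\text{ has cost greater than }a. \tag{3}$$

*Few arcs leave $A$ from any one vertex.* Let $x\in A$ have out-neighbors $u_1,\ldots,u_m$ outside $A$, and put $n_i=e(A,u_i)$. Removing $x$ from $A$ changes the cost by at most $\sqrt b-\sum_i1/(2\sqrt{n_i})$. By (3), $\sum_i1/\sqrt{n_i}<2\sqrt b$. Also $\sum_i\sqrt{n_i}\le a$. The Cauchy–Schwarz inequality gives $m\le2b^{0.8}$. In particular, each vertex of $A$ has at least $3\delta/4$ out-neighbors in $A$.

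*Choice of $Z$.* Fix a path from $v$ to $A$, and let $g$ be its first vertex in $A$. The set reachable from $g$ within $A$ is large and costs at most $a$, so it equals $A$.

Say that $h$ *dominates* $x$ if every path from $g$ to $x$ within $A$ contains $h$. Call $h\ne g$ a *leader* if only $g$ and $h$ dominate it, and let $A_h$ be the set of vertices that $h$ dominates. We use three basic properties of dominator trees [18]:

- The sets $A_h$, over all leaders, partition $A\setminus\{g\}$.
- Every arc from $A\setminus A_h$ into $A_h$ ends at $h$.
- The leader $h$ reaches all of $A_h$ within $A_h$.

Choose a leader whose reachable set $Y$ within $A\setminus\{g\}$ is smallest. Let $Z$ be the set of leaders in $Y$. Then $Y=\bigcup_{h\in Z}A_h$, and every $h\in Z$ reaches all of $Y$ within $Y$. Also $v\notin Z$, because $v\in A$ implies $g=v$.

*Proof of (Z2).* Suppose that $A$ contains no two disjoint paths from $\{g,z\}$ to $\{x,x'\}$. By Menger's theorem, one vertex meets every path in $A$ between these sets. It is not $g$, since $z$ reaches $x$ within $Y$. It is not any other vertex, since it would dominate the distinct leaders $x$ and $x'$. So the two paths exist. Prepending the path from $v$ to $g$ proves (Z2).

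*Proof of (Z1).* We first show that $|Z|\ge b^{0.6}/3$. Otherwise $|Z|+1\le b^{0.6}/2$. Put $B=A\setminus Y$. Arcs from $Y$ to $B$ end at $g$, and arcs from $B$ to $Y$ end in $Z$. Thus $Y$ contains all but one of the out-neighbors in $A$ of any of its vertices, and $B$ contains all but $|Z|$ of those of $g$. Both sets are large proper subsets of $A$.

For $u\notin A$ we have $\sqrt{e(Y,u)}+\sqrt{e(B,u)}\le\sqrt{2e(A,u)}$. By (3),

$$2a<\operatorname{cost}(Y)+\operatorname{cost}(B)\le(|Z|+1)\sqrt b+\sqrt2\,a\le\big(\tfrac12+\sqrt2\big)a,$$

which is false.

At most $a\sqrt b=b^{1.6}$ arcs leave $A$. An arc that leaves $A_h$, with $h\in Z$, ends in $Z\cup\{g\}$ or outside $A$. The total number of such arcs is at most

$$b(|Z|+1)+b^{1.6}\le5b|Z|.$$

By (3), more than $a$ arcs leave each large $A_h$. So at most $5b^{-0.1}|Z|$ leaders in $Z$ have a large $A_h$, and together they send out at most $5b^{0.9}|Z|$ arcs. Every other $h\in Z$ sends at most $b^{0.3}+1+2b^{0.8}\le b^{0.9}$ arcs outside $Z$. This proves (Z1). ∎

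## Appendix D: Running Time in Theorem 1

Appendix C uses (3) only for the following sets: the sets $A\setminus\{x\}$, the set reachable from $g$, the sets $Y$ and $B$, and the sets $A_h$. All are computable in polynomial time. Start with $A=V(F)$. Whenever one of these sets is a large proper subset of cost at most $a$, replace $A$ by it. After at most $M$ replacements we obtain $Z$.

Appendix A uses (S4) only for $K=Z\cap S_0$. The algorithm therefore samples $S_0,S_1$ and repeats the following steps.

1. If a bad event for (S1)–(S3) holds, resample its variables and restart.
2. Compute $F$. If a route ends at a sink, apply Lemma 1(b) and stop.
3. Compute $Z$ and $K$. If $B_{K'}$ holds for a linked component $K'$ of $K$, resample its variables and restart.
4. Find two compatible bridges by enumeration, find $Q,Q'$ by a maximum flow computation, and apply Lemma 1(a).

Since $T$ is fixed, each pass takes polynomial time. The weights in Appendix B sum to at most $M$ and are each below $1/2$. By [16], the expected number of restarts is at most $2M$. ∎

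## Appendix E: Proof of Proposition 2

Let $m=\lfloor(\Delta-\omega+1)/2\rfloor$, so that $s=m+\omega$. Let $H_1$ be a single vertex. Let $H_j$ have a root joined to the roots of two copies of each of $H_1,\ldots,H_{j-1}$.

We show by induction on $j\le m$ that every optimal allocation on $H_j$ puts the root on channel $j$, and that any other choice for the root loses at least $3\mu_j/4$. Let $w$ be the sum of the optimal throughputs of the attached subtrees.

- With the root on channel $j$, the throughput $w+\mu_j$ is attainable.
- With the root on a worse channel or unserved, the throughput is at most $w+\mu_j/4$.
- With the root on channel $i<j$, two copies of $H_i$ each lose at least $3\mu_i/4$. The throughput is then at most $w-\mu_i/2$.

This completes the induction.

Now join each vertex of a clique of size $\omega$ to the roots of its own two copies of each of $H_1,\ldots,H_m$. The degrees are at most $\Delta$, and the clique number and chromatic number equal $\omega$. As above, a clique vertex on a channel $i\le m$ costs its subtrees more than it earns. Every optimal allocation therefore puts the clique on channels $m+1,\ldots,m+\omega$ and each root of an $H_j$ on channel $j$. ∎

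## Appendix F: Proof of Theorem 3

In any slot, the SUs that choose a channel chosen by none of their neighbors form an allocation. Its throughput is the expected reward of the slot. There are finitely many allocations, so each slot with a non-optimal allocation incurs regret at least some constant $\gamma>0$.

(i) We follow the argument of Lai and Robbins [19]. Let $\tau(n)$ be the number of slots up to $n$ in which some SU senses channel $N$. In such a slot, that SU is unserved or is on channel $N>k$. By Theorem 2 the allocation is not optimal, so $R(n)\ge\gamma\,\mathbb E\tau(n)$.

Consider a second instance in which $\mu_N$ is raised to some $\mu'\in(\mu_1,1)$, and write $\mathbb P'$ for its law. There, every optimal allocation uses channel $N$. Consistency and Markov's inequality give, for every $a>0$,

$$\mathbb P(\tau(n)\ge n/2)+\mathbb P'(\tau(n)<n/2)=o(n^{a-1}).$$

All SUs see the same channel state, so a slot reveals at most one sample of channel $N$. The relative entropy between the two laws of the history is thus $\kappa\,\mathbb E\tau(n)$, where $\kappa$ is the relative entropy between Bernoulli laws with means $\mu_N$ and $\mu'$. By the Bretagnolle–Huber inequality [20, Th. 14.2], the left side above is at least $\tfrac12e^{-\kappa\,\mathbb E\tau(n)}$. Hence $\liminf_n R(n)/\log n\ge\gamma/\kappa$.

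(ii) A central processor pools all observations. In slot $n$, if some channel has fewer than $\log^2(n+1)$ samples, it *explores* by having one SU sense such a channel. Otherwise it uses an allocation that is optimal for the empirical means. Call the latter kind of slot an *error* if this allocation is not optimal for $\mu$.

An error requires some estimate to be off by a fixed positive amount. By Hoeffding's inequality and a union bound over sample sizes, slot $n$ is an error with probability $O(e^{-c\log^2n})$, for some $c>0$ depending on the instance. There are $O(\log^2n)$ exploration slots up to time $n$. Thus $R(n)=O(\log^2n)$, and the policy is consistent.

Now suppose that every optimal allocation uses all $N$ channels. Each slot that is neither an exploration nor an error then samples every channel. For large $n$, exploration in slot $n$ therefore requires an error between $n/2$ and $n$. The probability of this is $O(ne^{-c\log^2(n/2)})$, which is summable. The expected numbers of errors and explorations are both finite, so the regret is bounded. ∎
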